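# The Adaptive Complexity of Maximizing Gross Substitutes under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the adaptive complexity of near-optimal maximization of a monotone gross substitutes function under a matroid constraint. For every constant $\epsilon>0$, we obtain a $1-\epsilon$ approximation in $O(\log n/\log\log n)$ rounds of value and rank queries. Kupfer, Qian, Balkanski and Singer obtained this approximation in $O(\log n)$ rounds for a cardinality constraint and left matroids open. Our bound is tight up to a constant factor: no algorithm with $o(\log n/\log\log n)$ rounds achieves any constant approximation, even for OXS functions, a known partition matroid, and queries of arbitrary size. For a cardinality constraint, we attain the same upper bound using only feasible queries, which matches the lower bound of Kupfer et al. for such queries.

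## 1 Introduction

This paper concerns the number of parallel rounds needed to maximize a gross substitutes function over the independent sets of a matroid. Gross substitutes valuations are central to the theory of markets with indivisible goods [15, 18]. Maximizing one under a matroid constraint includes welfare maximization with gross substitutes bidders, as well as weighted matroid intersection. The problem can be solved exactly by valuated matroid intersection [17], which performs one augmentation after another.

The *adaptivity* of an algorithm, introduced for submodular maximization in [3], counts its rounds of polynomially many simultaneous queries. Kupfer, Qian, Balkanski and Singer [16] gave a $1-O(\epsilon)$ approximation for monotone gross substitutes under a cardinality constraint $k$ in $O(\epsilon^{-3}\log n)$ rounds. They also proved that $\Omega(\log n/\log\log n)$ rounds are needed if every query has size $O(k)$. Their analysis uses the optimality of the greedy algorithm. This fails under a matroid constraint, and they left that case open.

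For a matroid of rank $k$, algorithms for general submodular functions give a $1-1/e-\epsilon$ approximation in polylogarithmically many rounds [2, 7, 10], for example $O(\log n\log k)$ in [2]. To our knowledge, no better approximation with polylogarithmic adaptivity has been published for gross substitutes. Auctions give near-optimal solutions in special cases: bipartite matching with little interaction or few passes [8, 1], and matroid intersection in the parallel, streaming and sequential models [5, 14, 19]. In these problems each element has a fixed weight. Here the value of an element depends on the rest of the solution.

> *Can gross substitutes be maximized almost exactly over any matroid in few rounds, and what is the right number of rounds?*

**Main results.** For every constant $\epsilon\in(0,1)$, the answer is $\Theta(\log n/\log\log n)$. In the table, $\lambda=\log n/\log\log n$.

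| Constraint | Approximation | Rounds | Reference |
|---|---|---|---|
| cardinality, feasible queries | $1-\epsilon$ | $O(\epsilon^{-3}\log n)$ | [16] |
| matroid | $1-1/e-\epsilon$ | $O(\epsilon^{-3}\log n\log(k/\epsilon))$ | [2] |
| **matroid** | $1-\epsilon$ | $O(\epsilon^{-6}\log^2(1/\epsilon)\,\lambda)$ | Theorem 3 |
| cardinality, feasible queries | $1-\epsilon$ | $O(\epsilon^{-2}\log^2(1/\epsilon)\,\lambda)$ | Theorem 4 |
| partition matroid, arbitrary queries | any constant | $\Omega(\lambda)$ | Theorem 5 |

Theorem 3 is the main result. For constant $\epsilon$, it handles all matroids in fewer rounds than [16] uses for a cardinality constraint. Its dependence on $\epsilon$ is larger, and we do not claim that this dependence is optimal. In the setting of [16], Theorem 4 improves the dependence on both $n$ and $\epsilon$.

### 1.1 Technical Overview

**The algorithm.** There are three components.

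The first replaces adaptive sequencing. Each element has a sampling probability, which is multiplied or divided by $K\approx(\log n)^{1/3}$ according to whether the element is still useful given the current sample. This feedback rule comes from distributed algorithms for independent sets [12, 4]. We show that, for any monotone notion of usefulness, it produces a set of accepted elements and a much smaller set of *witnesses*. Together they block almost every other element.

The second is an ascending auction in the tradition of Kelso and Crawford [15]. As in the matroid intersection auction of Huang and Kobayashi [14], the price of an element is the bid that it would have to displace. Our buyer cannot compute a demand set exactly, and the witnesses may be far too expensive to buy. A potential function shows that witnesses need only bid, and that the buyer's errors remain small in total.

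The third removes the factor $\log k$ caused by the range of marginal values. We solve well-separated ranges in parallel and merge the answers, an idea used for weighted matching and matroid intersection [13, 9]. Our elements have no fixed weights by which to sort them into ranges. We instead create each range by conditioning on a small *cover*, which suppresses larger marginal values.

**Lower bound.** As in [3, 16], the hard function has hidden layers that are discovered one per round. We also hide, at every depth, a few parts of the partition whose remaining elements are all good. They saturate the value of any query large enough to reveal a deeper layer. They contribute little to a feasible solution, which takes one element per part.

## 2 Preliminaries

Let $f:2^N\to\mathbb R$, with $|N|=n$ and $f(\emptyset)=0$. Write $f_S(T)=f(S\cup T)-f(S)$, and use $S+e$ and $S-e$ for insertion and deletion. For a vector $p$, let $p(S)=\sum_{e\in S}p(e)$.

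We use the exchange characterization of *gross substitutes* (GS) [11, 18]. For all $A,B\subseteq N$ and $a\in A\setminus B$,
$$f(A)+f(B)\le f(A-a+b)+f(B+a-b),\tag{EX}$$
where $b$ is either some element of $B\setminus A$ or is omitted. GS functions are submodular. The class is closed under restriction, conditioning ($f\mapsto f_S$), and subtraction of additive functions. It contains the *OXS functions*, for which $f(S)$ is the maximum weight of a matching of elements of $S$ to a set of slots.

The matroid has rank function $\mathrm{rk}$ and rank $k\ge1$. We delete its loops at the start. OPT is the maximum value of an independent set.

In one round, our algorithms make $\mathrm{poly}(n,1/\epsilon)$ value and rank queries. A maximum-weight independent subset of a given set takes one round: sort by weight and query the ranks of all prefixes. Our upper bounds count both kinds of query, while the lower bound counts only value queries. We assume that $1/\epsilon\ge16$ is a power of two, and set
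$$K=\max\{2,\lceil(\log n)^{1/3}\rceil\},\qquad L=\lceil\log_K n\rceil=O(\log n/\log\log n).$$

For a vector or scalar $c$, a set $A$ is *$c$-supported* for $g$ if $g_{A-e}(e)\ge c(e)$ for all $e\in A$. By submodularity, this property passes to subsets. The first lemma is a form of the familiar fact that, under substitutes, one new item displaces at most one demanded item.

**Lemma 1.** *Let $g$ be GS, let $A$ be $c$-supported for $g$, and let $Z$ be any set. Some $A'\subseteq A\setminus Z$ with $|A'|\ge|A|-|Z|$ is $c$-supported for $g_Z$. In particular, $g_Z(e)\ge c(e)$ for all $e\in A'$.*

To *peel* a set $O$, repeatedly delete an element with the smallest marginal value to the other remaining elements. That marginal value is its *peeling weight* $y(e)$.

**Lemma 2.** *Let $g$ be monotone and GS, and let $y$ be the peeling weights of $O$. Then $y(O)=g(O)$, $0\le y(e)\le g(e)$, and $\{e\in O:y(e)\ge t\}$ is $t$-supported for every $t$. If $A\subseteq O$ and $y\le\Lambda$ on $A$, where $\Lambda\ge0$, then for every set $Z$,*
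$$g_Z(A)\ge y(A)-\Lambda|Z|.$$

Both lemmas are proved in Appendix A.

## 3 $O(\log n/\log\log n)$ Rounds Suffice for Every Matroid

We present the three components and then combine them. The proofs are in Appendices B–E.

### 3.1 FEEDBACK SAMPLING Analysis

A *test* on $X\subseteq N$ assigns to every $Y\subseteq X$ a set $\mathcal A(Y)\subseteq X\setminus Y$, such that $\mathcal A(Y')\subseteq\mathcal A(Y)$ whenever $Y\subseteq Y'$. We think of $\mathcal A(Y)$ as the elements still useful after $Y$ is chosen. Every test below can be evaluated on polynomially many sets in one round.

In the following process, the test $\mathcal A_t$ may depend on everything that happens before step $t$.

**Algorithm 1** FEEDBACK SAMPLING

1. Set $x(e)\leftarrow K^{-L}$ for all $e\in X$.
2. For $t=1,\dots,T$:
   - Form $R_t$ by including each $e$ independently with probability $x(e)$.
   - Let the *batch* be $B_t=\{e\in R_t:e\in\mathcal A_t(R_t-e)\}$.
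   - Multiply $x(e)$ by $K$ if $e\in\mathcal A_t(R_t)$, and divide it by $K$ otherwise.

**Lemma 3.** *The probabilities never exceed 1, and*
$$\mathbb E\sum_t|R_t|\le2+2K\,\mathbb E\sum_t|B_t|.$$
*If $T\ge2L$, then in every run each element belongs to $\mathcal A_t(R_t)$ for at most $3T/4$ steps.*

Accepting all batches and taking a few of the samples as witnesses gives the following subroutine.

**Lemma 4.** *Given a test $\mathcal A$ and $\gamma\in(0,1/2]$, a procedure SATURATE$(\mathcal A,\gamma)$ uses $O(L+K\epsilon^{-1}\log(1/\gamma))$ rounds and returns disjoint sets $G,C$ such that:*

1. *$G$ is ordered, and each $e\in G$ belongs to $\mathcal A(Y)$, where $Y$ is the set of its predecessors;*
2. *$\mathbb E|C|\le\epsilon\,\mathbb E|G|$;*
3. *$\Pr[e\in\mathcal A(G\cup C)]\le\gamma$ for every $e$.*

### 3.2 WITNESS AUCTION Analysis

The input is a GS function $g$ on $X\subseteq N$ with all singleton values at most $\Lambda$, and a floor $\theta\in(0,\Lambda/2]$. Let $\tau_j=\Lambda(1+\epsilon^2)^{-j}$, and let $\ell$ be the first index with $\tau_\ell\le\theta$.

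The auction maintains a set $S$, prices $p$, bids $w\ge0$, and a set $D$ of discarded elements. The *asking price* of $e$ is
$$q_w(e)=\max\{t\ge0:e\in\mathrm{span}\{a\in X:w(a)\ge t\}\}.$$
It is at least $w(e)$ and is nondecreasing in $w$. All asking prices can be computed in one round. To *reprice* is to set $p=q_w$ outside $S\cup D$ and $p=\Lambda$ on $D$, leaving prices in $S$ unchanged.

**Algorithm 2** WITNESS AUCTION$(g,X,\Lambda,\theta)$

1. Set $S,D,I_0\leftarrow\emptyset$ and $p,w\leftarrow0$.
2. For each *phase* $r=1,\dots,\epsilon^{-2}$:
   - For each *level* $j=1,\dots,\ell$:
     - For $Y\subseteq X\setminus(S\cup D)$, let $w^Y$ be $w$ with the bid of each $a\in Y$ raised to $p(a)+2\epsilon\tau_j$.
     - Let $\mathcal A(Y)$ consist of the $e\in X\setminus(S\cup D\cup Y)$ with
       $$g_{S\cup Y}(e)\ge p(e)+\tau_j\quad\text{and}\quad q_{w^Y}(e)<p(e)+\epsilon\tau_j.$$
     - Compute $(G,C)\leftarrow\text{SATURATE}(\mathcal A,\epsilon^3/\ell)$.
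     - Set $D\leftarrow D\cup\mathcal A(G\cup C)$, $w\leftarrow w^{G\cup C}$ and $S\leftarrow S\cup G$. Reprice.
   - Replace $S$ by an independent subset $I_r\subseteq S$ of maximum $w$-weight. Reprice.
3. Return a set $I$ of largest $g$-value among $I_0,I_1,\dots$.

**Theorem 1.** *WITNESS AUCTION uses $O(\epsilon^{-2}\ell\,(L+K\epsilon^{-1}\log(\ell/\epsilon)))$ rounds, where $\ell=O(\epsilon^{-2}\log(\Lambda/\theta))$. Its output is independent and satisfies $g(I)\ge\theta|I|/2$. For every independent $0$-supported set $O\subseteq X$,*
$$(1+7\epsilon)\,\mathbb E\,g(I)\ge(1-\epsilon)g(O)-\theta|O|.$$

Every set is $0$-supported when $g$ is monotone, and an optimal set is $0$-supported in any case. Taking $\Lambda=\max_e f(e)$ (if positive) and $\theta=\epsilon\Lambda/k$ therefore gives a $1-O(\epsilon)$ approximation even for *non-monotone* GS functions. For constant $\epsilon$, this takes $O(L\log(2k))$ rounds. We next remove the factor $\log(2k)$ for monotone functions.

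### 3.3 COVER Analysis

From now on $f$ is monotone. For a threshold $\Lambda$, define the test
$$\mathcal A^\Lambda(Y)=\{e\notin\mathrm{span}(Y):f_Y(e)\ge\Lambda\}.$$
We want a small set $H$ such that each element is unlikely to lie in $\mathcal A^\Lambda(H)$. SATURATE alone may return too large a set: on a unit-demand function, it can accept a long sequence of elements that each improve on the last by $\Lambda$. We therefore delete obsolete elements as we go. Let $s=\lceil\log_{4/3}(1/\epsilon)\rceil$.

**Algorithm 3** COVER$(\Lambda)$

1. Set $G_1=\emptyset$. Run FEEDBACK SAMPLING for $T=\max\{2L,K^2\}$ steps with $\mathcal A_t(Y)=\mathcal A^\Lambda(G_t\cup Y)$. After step $t$:
   - Choose a uniformly random subset $Q_t$ of $G_t\cup B_t$.
   - Obtain $G_{t+1}$ from $G_t\cup B_t$ by deleting every $e\notin Q_t$ with $f_{Q_t}(e)<\Lambda/2$.
2. Choose $s$ independent uniform indices $t\in[T]$. Return the union $H$ of the corresponding sets $G_t\cup R_t$.

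Let $v=\max_e f(e)$, so that $v\le\mathrm{OPT}\le kv$. We may assume $v>0$. For each integer $i$, set $\Lambda_i=2^{-i}v$.

**Theorem 2.** *COVER uses $O(L+K^2)$ rounds. If $H_i=\mathrm{COVER}(\Lambda_i)$, then $\Pr[e\in\mathcal A^{\Lambda_i}(H_i)]\le\epsilon$ for every $e$, and*
$$\sum_{i\ge0}\Lambda_i\,\mathbb E|H_i|\le138\,s\,\mathrm{OPT}.$$

### 3.4 The Low Adaptivity Algorithm for Matroids

Let $\Delta=s/\epsilon$ and $i^*=\lceil\log_2(k/\epsilon)\rceil$.

**Algorithm 4** MULTISCALE AUCTION

1. In parallel for $i=-\Delta,\dots,i^*$:
   - Set $H_i\leftarrow\mathrm{COVER}(\Lambda_i)$ if $i\ge0$, and $H_i\leftarrow\emptyset$ otherwise.
   - Set $X_i\leftarrow\{e\notin H_i:f_{H_i}(e)<\Lambda_i\}$ and $\theta_i\leftarrow\Lambda_{i+\Delta}/\epsilon$.
   - Set $I_i\leftarrow\text{WITNESS AUCTION}(f_{H_i},X_i,\Lambda_i,\theta_i)$.
2. For each residue $a$ modulo $\Delta$, concatenate the sets $I_i$ with $i\equiv a$ in increasing order of $i$. Let $S_a$ contain the entries that are not spanned by earlier entries.
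3. Return the most valuable $S_a$.

**Theorem 3.** *For every monotone gross substitutes function, every matroid and every $\epsilon\in(0,1/2]$, one can find an independent set $S$ with $\mathbb E f(S)\ge(1-\epsilon)\mathrm{OPT}$ in*
$$O\!\left(\frac{\log^2(1/\epsilon)}{\epsilon^6}\cdot\frac{\log n}{\log\log n}\right)$$
*rounds of value and rank queries. The round bound holds in every run.*

In the proof, auction $i$ competes with the optimal elements whose peeling weights lie in $[\theta_i/\epsilon,\Lambda_i)$. Conditioning on the cover costs $O(\Lambda_i|H_i|)$. By Theorem 2, these costs total $O(\epsilon\,\mathrm{OPT})$ for an average residue. Merging is cheap because each element of an earlier range destroys only one element's worth of value in a much smaller range.

By Markov's inequality, the best of $O(\log n)$ parallel runs is a $1-2\epsilon$ approximation with high probability. The dependence on $1/\epsilon$ cannot be made polylogarithmic, since exact matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds of rank queries [6]. The rank oracle cannot be replaced by an independence oracle if rounds of matroid queries are counted [2].

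**Applications.** For welfare maximization with monotone GS bidders, let $N$ be the set of bidder–item pairs, let $f$ be the total value, and allow each item once. For weighted matroid intersection, let $f$ be the weighted rank function of one matroid. This function is GS [18] and can be evaluated in one round of rank queries. Theorem 3 thus gives a $1-\epsilon$ approximation for both problems, with no dependence on the range of the values.

**Feasible queries.** Under a cardinality constraint, neither the auction nor the covers are needed. Combining Lemma 4 with the "impatient" initial threshold of [16] gives the following.

**Theorem 4.** *Under a cardinality constraint $k$, a monotone gross substitutes function can be maximized within a factor $1-\epsilon$ in expectation in $O(\epsilon^{-2}\log^2(1/\epsilon)\log n/\log\log n)$ rounds, querying only sets of size at most $k$.*

For constant $\epsilon$, this matches the lower bound of [16, Theorem 5] up to a constant factor.

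## 4 Lower Bound

Theorem 3 is optimal in $n$, with no assumption on the size of the queries. The construction and proof are in Appendix F.

**Theorem 5.** *For every sufficiently large $n$, there are a partition matroid on $n$ elements and an integer $R=(1/24+o(1))\log n/\log\log n$ with the following property. No randomized algorithm that knows the matroid, and makes $\mathrm{poly}(n)$ value queries in fewer than $R$ rounds, has expected approximation ratio above $4/R$ on all OXS functions with weights in $\{0,1\}$.*

The hard functions are matroid rank functions, so the bound also applies to unweighted matroid intersection with rank oracles. The construction needs the partition constraint, and it says nothing about cardinality constraints with unrestricted queries.

## A Proofs for the Preliminaries (Section 2)

**Proof of Lemma 1.** By induction it suffices to treat $Z=\{z\}$. If $z\in A$, take $A'=A-z$.

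Otherwise let $h=g-c$. Since $A$ is supported, $h(B)\le h(A)$ for all $B\subseteq A$. Let $A'$ be a largest maximizer of $h(B+z)$ over $B\subseteq A$. As a maximizer, it is $c$-supported for $g_z$.

If $A'\ne A$, apply (EX) for $h$ to $A$, $A'+z$ and some $a\in A\setminus A'$. If $b$ is omitted, we get $h(A'+a+z)\ge h(A'+z)$, which contradicts the choice of $A'$. Hence $b=z$, and
$$h(A)+h(A'+z)\le h(A-a+z)+h(A'+a).$$
Since $h(A'+a)\le h(A)$, the set $A-a$ is also a maximizer. Thus $|A'|\ge|A|-1$. ∎

**Proof of Lemma 2.** The weights telescope to $g(O)$, and $0\le y(e)\le g(e)$ by monotonicity and submodularity. Marginal values only grow as elements are deleted, so the weights are nondecreasing in deletion order. Hence $\{y\ge t\}$, if nonempty, is the remaining set at a moment when the smallest marginal value is at least $t$. It is therefore $t$-supported.

List the weights in $A$ as $y_1\ge y_2\ge\cdots$. For $j=1,\dots,|A|-|Z|$, choose $a_j$ as follows. The $|Z|+j$ heaviest elements of $A$ form a $y_{|Z|+j}$-supported set. By Lemma 1, one of them has marginal value at least $y_{|Z|+j}$ to $Z\cup\{a_1,\dots,a_{j-1}\}$; call it $a_j$. By monotonicity,
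$$g_Z(A)\ge\sum_{j>|Z|}y_j\ge y(A)-\Lambda|Z|.\qquad∎$$

## B Proofs for FEEDBACK SAMPLING (Section 3.1)

**Proof of Lemma 3.** Each $x(e)$ is an integer power of $K$. If $x(e)=1$, then $e\in R_t$, so $e\notin\mathcal A_t(R_t)$ and $x(e)$ decreases. Thus $x(e)\le1$ always.

If $x(e)$ increases in $u$ steps, its final value is $K^{-L+2u-T}\le1$. So $u\le(T+L)/2$, which is at most $3T/4$ when $T\ge2L$.

Given the past, the events $e\in R_t$ and $e\in\mathcal A_t(R_t-e)$ are independent. The latter is implied by $e\in\mathcal A_t(R_t)$. Hence, conditionally on the past,
$$\Pr[e\in B_t]\ge x(e)\Pr[e\in\mathcal A_t(R_t)].$$
For $\mu_t=\mathbb E|R_t|$, this gives $\mu_{t+1}\le\mu_t/K+K\,\mathbb E|B_t|$. Sum over $t$, using $\mu_1\le1$ and $K\ge2$. ∎

**Proof of Lemma 4.** If $\mathcal A(\emptyset)$ is empty, return two empty sets. Otherwise let $G_1$ consist of one of its elements. Put
$$u=\lceil\log_{4/3}(1/\gamma)\rceil,\qquad T=\max\{2L,3Ku/\epsilon\}.$$
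Run Algorithm 1 with $\mathcal A_t(Y)=\mathcal A(G_t\cup Y)$ and $G_{t+1}=G_t\cup B_t$. Let $G=G_{T+1}$. Choose independent uniform $t_1,\dots,t_u\in[T]$, and let $C=\bigcup_iR_{t_i}\setminus G$.

Order $G$ by time of acceptance, breaking ties arbitrarily. The predecessors of $e\in B_t$ lie in $G_t\cup(R_t-e)$, which proves (1). Since $|G|\ge1$, Lemma 3 gives
$$\mathbb E|C|\le\frac uT\,(2+2K\,\mathbb E|G|)\le\frac{3Ku}{T}\,\mathbb E|G|\le\epsilon\,\mathbb E|G|.$$
Finally, $e\in\mathcal A(G\cup C)$ implies $e\in\mathcal A_{t_i}(R_{t_i})$ for every $i$. Given the run, this has probability at most $(3/4)^u\le\gamma$. ∎

## C Proofs for WITNESS AUCTION (Section 3.2)

At the start of a level, $p=q_w\ge w$ outside $S\cup D$. So $w^Y$ increases with $Y$, and $\mathcal A$ is a test on $X\setminus(S\cup D)$. Bids never decrease, and $p\le q_w$ holds outside $D$ at all times.

Prices never decrease either. In particular, an element about to be discarded satisfies $p(e)+\tau_j\le g(e)\le\Lambda$. While an element is in $S$, its price and bid are fixed.

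Let $G_{r,j},C_{r,j}$ be the sets found at level $j$ of phase $r$, and define
$$U_r=\sum_j\tau_j|G_{r,j}|,\qquad J_r=\sum_j\tau_j|C_{r,j}|,\qquad U=\sum_rU_r,\qquad J=\sum_rJ_r.$$
Let $F=g(I)\ge0$ be the value of the output. By Lemma 4, $\mathbb EJ\le\epsilon\,\mathbb EU$.

### C.1 The Matroid Side

The maximum weight of an independent subset of $Y$ is
$$W_Y(w)=\int_0^\infty\mathrm{rk}\{a\in Y:w(a)\ge t\}\,dt.$$
Since $\{q_w\ge t\}$ is the span of $\{w\ge t\}$ in $X$, we have $W_X(q_w)=W_X(w)$.

**Lemma 5.** *In every run, $g(I)\ge\theta|I|/2$ and $\epsilon U\le F$. After the last level of phase $r$, every independent $A\subseteq X\setminus D$ satisfies*
$$p(A)\le p(I_{r-1})+2\epsilon(F+U_r+J).$$

*Proof.* Consider the moment when $I_r$ is chosen. For $e\in I_r$, let $\tau(e)$ be the threshold at its most recent insertion, so that $w(e)=p(e)+2\epsilon\tau(e)$. Order $I_r$ by these insertions. When $e$ was inserted, its predecessors in this order were present. Lemma 4(1) and submodularity give $g(I_r)\ge p(I_r)+\tau(I_r)$. Since $\tau_\ell\ge\theta/2$, the first claim follows. We also obtain
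$$w(I_r)\le F,\qquad w(I_r)\le p(I_r)+2\epsilon F.\tag{1}$$

Now apply the bids of a level one at a time. Process $G$ first, in order, moving each element into $S$, and then process $C$. By the integral formula, raising the bid of $e$ to $b$ increases $W_X$ by $\max\{0,b-q\}$, where $q$ is the current asking price of $e$.

- For $e\in G$, we have $p(e)\le q<p(e)+\epsilon\tau_j$. So $W_X$ increases by an amount between $\epsilon\tau_j$ and $2\epsilon\tau_j$. The quantity $W_S$ increases by at least as much, because for $t\in(q,b]$ the element $e$ was not spanned by $\{a\in S:w(a)\ge t\}$.
- For $e\in C$, we have $q\ge p(e)$. So $W_X$ increases by at most $2\epsilon\tau_j$, and $W_S$ is unchanged.

Replacing $S$ by $I_r$ preserves $W_S$, which then equals $w(I_r)$. The final value of $W_S$ is thus at least $\epsilon U$, and (1) gives $\epsilon U\le F$.

At the start of phase $r$, we have $W_X\le w(I_{r-1})+2\epsilon\sum_{r'<r}J_{r'}$. During the phase, $W_X$ grows by at most $2\epsilon(U_r+J_r)$. Combine this with (1) and $p(A)\le q_w(A)\le W_X(w)$. ∎

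### C.2 The Valuation Side

Write $h_p=g-p$. For $t\ge0$, define
$$V_t(p,S)=\max_{S\subseteq A\subseteq X}\{h_p(A)-t|A\setminus S|\},$$
$$\rho(p,S)=V_0(p,\emptyset)-V_0(p,S),\qquad\Phi_t=\rho+V_t.$$
The *regret* $\rho$ is the utility lost by committing to $S$. These maxima ignore the matroid.

**Lemma 6.**

1. *Removing elements from $S$, or raising prices outside $S$, does not increase $\rho$.*
2. *$\Phi_t(p,S+e)\le\Phi_t(p,S)+t$ for $e\notin S$.*
3. *$\Phi_t(p,S)\ge h_p(A)-t|A|$ for every $A\subseteq X$.*

*Proof.* (1) The claim about removal is immediate. Let $p'$ raise the price of a single $e\notin S$. Let $A$ attain $V_0(p',\emptyset)$ and let $B$ attain $V_0(p,S)$. We must show that
$$h_{p'}(A)+h_p(B)\le V_0(p,\emptyset)+V_0(p',S).$$
If $e\in A$ or $e\notin B$, the left side is at most $h_p(A)+h_{p'}(B)$, which suffices. Otherwise use (EX) to move $e$ from $B$ to $A$, obtaining sets $A'$ and $B'$. Then $B'\supseteq S$ and $e\notin B'$, so the left side is at most $h_p(A')+h_{p'}(B')$.

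(2) We must show that
$$V_0(p,S)+V_t(p,S+e)\le V_0(p,S+e)+V_t(p,S)+t.$$
Let $A$ and $B$ attain the two terms on the left. There are sets $A'\supseteq S+e$ and $B'\supseteq S$ with $|B'|\le|B|$ and $h_p(A)+h_p(B)\le h_p(A')+h_p(B')$. Indeed, take $A,B$ themselves if $e\in A$, and otherwise use (EX) to move $e$ from $B$ to $A$. The inequality follows from $|B'\setminus S|\le|B\setminus(S+e)|+1$.

(3) Let $p'$ add $t$ to every price outside $S$. Then $V_t(p,S)=V_0(p',S)$. By (1),
$$\Phi_t(p,S)\ge\rho(p',S)+V_0(p',S)=V_0(p',\emptyset)\ge h_p(A)-t|A|.\qquad∎$$

**Lemma 7.** *If level $j$ finds $G,C$ and changes $(p,S)$ to $(p',S')$, then*
$$\Phi_{\tau_j}(p',S')\le\Phi_{\tau_{j-1}}(p,S)+\tau_j|G|+\epsilon^2\tau_j(|G|+|C|).$$

*Proof.* By Lemma 6(2), replacing $S$ by $S'=S\cup G$ increases $\Phi_{\tau_{j-1}}$ by at most $(1+\epsilon^2)\tau_j|G|$. The prices $p$ and $p'$ agree on $S'$, so $\rho(p',S')\le\rho(p,S')$. It remains to prove
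$$V_{\tau_j}(p',S')\le V_{\tau_{j-1}}(p,S')+\epsilon^2\tau_j|C|.\tag{2}$$

Let $S'\cup A$ attain the left side, with $A$ disjoint from $S'$. By optimality, $A$ is $(p'+\tau_j)$-supported for $g_{S'}$. By Lemma 1, all but at most $|C|$ elements $e\in A$ lie outside $C$ and satisfy
$$g_{S'\cup C}(e)\ge p'(e)+\tau_j.$$
Such an element has not been discarded, at this level or earlier, because discarded elements have price $\Lambda$. In particular, $e\notin\mathcal A(G\cup C)$. It satisfies the first condition of the test, so it fails the second. Thus $p'(e)\ge p(e)+\epsilon\tau_j$, and therefore
$$p'(e)+\tau_j\ge p(e)+\tau_{j-1}.$$
For each of the other elements of $A$, this last inequality fails by at most $\epsilon^2\tau_j$. Using $S'\cup A$ as a candidate for $V_{\tau_{j-1}}(p,S')$ proves (2). ∎

### C.3 Proof of Theorem 1

There are $\epsilon^{-2}\ell$ calls to SATURATE, which gives the round bound. Lemma 5 gives $g(I)\ge\theta|I|/2$.

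Let $\rho_r$ be the regret at the start of phase $r$, so $\rho_1=0$. At that moment $V_{\tau_0}=h_p(I_{r-1})$, because prices are nonnegative and marginal values are at most $\tau_0=\Lambda$. Let $(p,S)$ be the state after the last level of the phase. The prices of $I_{r-1}$ have not changed, so Lemma 7 gives
$$\Phi_{\tau_\ell}(p,S)\le\rho_r+h_p(I_{r-1})+U_r+\epsilon^2(U_r+J_r).\tag{3}$$
An element accepted at level $j$ adds at least $\tau_j$ to $h_p$. Hence
$$V_{\tau_\ell}(p,S)\ge h_p(S)\ge h_p(I_{r-1})+U_r.$$
Subtracting this from (3) and using Lemma 6(1), we get
$$\rho_{r+1}\le\rho(p,S)\le\rho_r+\epsilon^2(U_r+J_r).$$
By induction, the right side of (3) is at most $h_p(I_{r-1})+U_r+\epsilon^2(U+J)$.

Let $O'$ consist of the elements of $O$ that are never discarded. Lemmas 6(3) and 5 give, for every $r$,
$$g(O')-\theta|O|\le p(O')+\Phi_{\tau_\ell}(p,S)\le F+2\epsilon(F+U_r+J)+U_r+\epsilon^2(U+J).$$
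In every run, some phase has $U_r\le\epsilon^2U\le\epsilon F$. Therefore
$$g(O')-\theta|O|\le(1+4\epsilon+2\epsilon^2)F+(2\epsilon+\epsilon^2)J.$$
Since $\mathbb EJ\le\epsilon\,\mathbb EU\le\mathbb EF$, the right side has expectation at most $(1+7\epsilon)\mathbb EF$.

Finally, by Lemma 4(3) and a union bound, each element is discarded with probability at most $\epsilon$. Fix an order of $O$. The successive marginal values sum to $g(O)$, and they are nonnegative because $O$ is $0$-supported. By submodularity, $g(O')$ is at least the sum of those belonging to $O'$. Thus $\mathbb E\,g(O')\ge(1-\epsilon)g(O)$. ∎

## D Proof of Theorem 2 (Section 3.3)

Each step uses $O(1)$ rounds. If $e\in\mathcal A^\Lambda(H)$, then $e\in\mathcal A_t(R_t)$ at all $s$ chosen indices. By Lemma 3, this has probability at most $(3/4)^s\le\epsilon$. It remains to bound the sizes.

**A benchmark.** For the analysis, run the sequential greedy algorithm on $f$ and the matroid. Its marginal values are nonincreasing and sum to at most OPT. For $t>0$, let $Z(t)$ be the prefix with marginal values at least $t$, and let $z(t)=|Z(t)|$. Summing a geometric series for each greedy element gives
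$$\sum_i c\Lambda_i\,z(c\Lambda_i)\le2\,\mathrm{OPT}\qquad\text{for every }c>0.\tag{4}$$

Every $e$ with $f_{Z(t)}(e)\ge t$ lies in $\mathrm{span}\,Z(t)$. An independent set has at most $z(t)$ elements in that span. Lemma 1 therefore implies
$$|A|\le2z(t)\qquad\text{for every independent $t$-supported set }A.\tag{5}$$
Fix $\Lambda$, and write $z_0=z(\Lambda/2)$ and $z_1=z(K\Lambda)$.

**The maintained sets are small.** No $e\in B_t$ is spanned by $G_t\cup(B_t-e)$, so $G_t\cup B_t$ is independent by induction. The batch $B_t$ is $\Lambda$-supported for $f_{G_t}$, and hence for $f$. By (5), $|B_t|\le2z_0$.

Condition on $G_t\cup B_t$. For each of its elements $e$, the event $f_{Q_t-e}(e)\ge\Lambda/2$ is independent of whether $e\in Q_t$. So the expected number of survivors outside $Q_t$ equals the expected size of
$$\{e\in Q_t:f_{Q_t-e}(e)\ge\Lambda/2\}.$$
This set is independent and $\Lambda/2$-supported, so it has at most $2z_0$ elements. It follows that $\mathbb E|G_{t+1}|\le\frac12\mathbb E|G_t|+3z_0$. Hence
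$$\mathbb E|G_t|\le6z_0\qquad\text{for all }t.\tag{6}$$

**Few elements are inserted.** Define
$$\mu(G)=\max\{f(Y):Y\subseteq G,\ |Y|\le2z_1\},\qquad\varphi(G)=f(G)-\mu(G).$$
We use four properties of $\varphi$.

(a) *If $G$ is independent, then $\varphi(G)\le K\Lambda|G|$.* Let $Y$ be the elements of $G$ with peeling weight at least $K\Lambda$. By Lemma 2 and (5), $|Y|\le2z_1$. The difference $f(G)-f(Y)$ is the sum of the other peeling weights.

(b) *$\varphi$ is monotone.* Let $a\notin G$, and let $Y$ attain $\mu(G+a)$. If $a\notin Y$, then $\mu(G+a)=\mu(G)$ and the claim holds. Otherwise (EX) gives
$$f(Y)+f(G)\le f(Y-a+b)+f(G+a-b)\le\mu(G)+f(G+a).$$

(c) *$\varphi(G_t\cup B_t)\ge\varphi(G_t)+\Lambda(|B_t|-2z_1)$.* Let $Y$ attain $\mu(G_t\cup B_t)$. Adding $Y\cap B_t$ to $G_t$ does not decrease $\varphi$, by (b). Each further element of $B_t$ leaves $\mu$ unchanged and increases $f$ by at least $\Lambda$.

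(d) *Each deletion decreases $\varphi$ by at most $\Lambda/2$.* The set $Q_t$ is retained, so $f$ decreases by at most $\Lambda/2$. The value $\mu$ cannot increase.

There are no more deletions than insertions. So (a), (c) and (d) give
$$K\Lambda|G_{T+1}|\ge\frac\Lambda2\sum_t|B_t|-2\Lambda Tz_1.$$
By (6), $\mathbb E\sum_t|B_t|\le12Kz_0+4Tz_1$.

**The size of the cover.** Lemma 3 and $T\ge K^2$ yield
$$\frac1T\,\mathbb E\sum_t|R_t|\le1+24z_0+8Kz_1.$$
Adding (6), we get $\mathbb E|H|\le s(1+30z_0+8Kz_1)$. Now apply (4) with $c=1/2$ and with $c=K$:
$$\sum_{i\ge0}\Lambda_i\,\mathbb E|H_i|\le s\,(2v+120\,\mathrm{OPT}+16\,\mathrm{OPT})\le138\,s\,\mathrm{OPT}.\qquad∎$$

## E Proofs for the Main Algorithm (Section 3.4)

### E.1 Proof of Theorem 3

We show that MULTISCALE AUCTION is a $1-O(\epsilon)$ approximation. Dividing $\epsilon$ by a constant then proves the theorem.

**Adaptivity.** The covers take $O(L+K^2)$ rounds. Each auction has $2\le\Lambda_i/\theta_i\le2^\Delta$, so $\ell=O(\epsilon^{-3}\log(1/\epsilon))$. By Theorem 1, the auctions take
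$$O\big(\epsilon^{-5}\log(1/\epsilon)\,(L+K\epsilon^{-1}\log(1/\epsilon))\big)$$
rounds. The other steps take $O(1)$ rounds. Both $L$ and $K^2$ are $O(\log n/\log\log n)$.

**Dividing the optimum.** Let $O$ be optimal, with peeling weights $y\le v$. Put $d=\log_2(1/\epsilon)$, and note that $2d\le s=\epsilon\Delta$. Define
$$O_i=\{e\in O:\theta_i/\epsilon\le y(e)<\Lambda_i\},\qquad\text{where }\theta_i/\epsilon=\Lambda_{i+\Delta-2d}.$$
Suppose $y(e)\in[\Lambda_j,\Lambda_{j-1})$ with $0\le j\le i^*$. Then $e\in O_i$ for the $\Delta-2d$ indices $j-\Delta+2d\le i\le j-1$, and the algorithm uses all of these indices. The elements with $y(e)<\Lambda_{i^*}$ have total weight at most $\epsilon v$. Hence
$$\frac1\Delta\sum_iy(O_i)\ge(1-2\epsilon)\mathrm{OPT}.\tag{7}$$

**One range.** Let $F_i=f_{H_i}(I_i)$ and $A_i=O_i\cap X_i$. An element of $O_i\setminus X_i$ lies in $\mathrm{span}(H_i)$ or in $\mathcal A^{\Lambda_i}(H_i)$. At most $|H_i|$ elements of $O_i$ lie in the span. Each element lies in the second set with probability at most $\epsilon$, and that set is empty for $i<0$. Therefore
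$$\mathbb E\,y(A_i)\ge(1-\epsilon)y(O_i)-\Lambda_i\mathbb E|H_i|.$$
Lemma 2 gives $f_{H_i}(A_i)\ge y(A_i)-\Lambda_i|H_i|$. Also, $\theta_i|A_i|\le\epsilon\,y(O_i)$. Apply Theorem 1 to $A_i$ conditionally on $H_i$, and take expectations:
$$(1+7\epsilon)\mathbb EF_i\ge(1-3\epsilon)y(O_i)-2\Lambda_i\mathbb E|H_i|.$$
By (7), Theorem 2 and $\Delta=s/\epsilon$,
$$\frac1\Delta\sum_i\mathbb EF_i\ge(1-O(\epsilon))\mathrm{OPT}.\tag{8}$$

**Merging.** Fix a residue $a$. All indices in this paragraph are congruent to $a$ modulo $\Delta$. The set $S_a$ is independent by construction. Let $I_i'$ be the retained part of $I_i$, let $Z_i=\bigcup_{j<i}I_j'$, and let $n_i=\sum_{j<i}|I_j|$.

Since $I_i$ is independent, appending it raises the rank of the list by at least $|I_i|-n_i$. Thus $|I_i\setminus I_i'|\le n_i$. The peeling weights of $I_i$ for $f_{H_i}$ are below $\Lambda_i$, because $I_i\subseteq X_i$. Submodularity and Lemma 2 give
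$$f_{Z_i}(I_i')\ge f_{H_i\cup Z_i}(I_i')\ge F_i-2\Lambda_in_i.$$
Theorem 1 gives $\theta_j|I_j|\le2F_j$, so
$$\sum_i\Lambda_in_i\le\sum_j2\Lambda_{j+\Delta}|I_j|=2\epsilon\sum_j\theta_j|I_j|\le4\epsilon\sum_jF_j.$$
It follows that $f(S_a)\ge(1-8\epsilon)\sum_{i\equiv a}F_i$.

The best residue is at least as good as the average one, so (8) completes the proof. ∎

### E.2 Proof of Theorem 4

**The algorithm.** We try $O(\log(2k))$ values of $\Lambda$ in parallel and return the best result. We may thus assume
$$\frac{\mathrm{OPT}}{\epsilon k}\le\Lambda\le\frac{2\,\mathrm{OPT}}{\epsilon k}.$$
In this proof, let $\tau_j=\Lambda(1+\epsilon)^{-j}$, and let $\ell=O(\epsilon^{-1}\log(1/\epsilon))$ be the first index with $\tau_\ell\le\epsilon^2\Lambda/2$.

Start with an empty list $Y$. For $j=0,\dots,\ell$, run SATURATE with $\gamma=\epsilon/(\ell+1)$ on the following test on $N\setminus Y$:
$$\mathcal A(A)=\{e\notin Y\cup A:\ |Y\cup A|<k,\ f_{Y\cup A}(e)\ge\tau_j\}.$$
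Call the result $(G_j,C_j)$, and let $D_j=\mathcal A(G_j\cup C_j)$. Append $G_j$ and then $C_j$ to the list, and call the new list $Y_j$. At the end, output the set $S$ of the first $k$ entries, or of all entries if there are fewer.

The test needs only queries of size at most $k$, and Lemma 4 gives the round bound. By Lemma 4(1), $S$ contains every $G_j$.

**The analysis.** We have $\Lambda|G_0|\le f(G_0)\le\mathrm{OPT}$, so $\mathbb E|Y_0|\le2\epsilon k$. Condition on level 0, and let $\alpha=1-|Y_0|/k$. Suppose first that $\alpha>0$.

Let $O$ be optimal, let $O^*=O\setminus(Y_0\cup D_0)$, and let $y$ be the peeling weights of $O^*$ for $f_{Y_0}$. All these weights are below $\Lambda$. Put $D=\bigcup_{j\ge1}D_j$ and $A_j=\{e\in O^*\setminus D:y(e)\ge\tau_j\}$. For $j\ge1$, we claim that
$$|Y_j\setminus Y_0|\ge\alpha|A_j|.$$
If $|Y_j|\ge k$, the left side is at least $\alpha k$. Otherwise no element of $A_j$ has marginal value at least $\tau_j$ to $Y_j$. Lemmas 1 and 2 then give $|A_j|\le|Y_j\setminus Y_0|$.

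Multiply the claim by $\tau_j-\tau_{j+1}$, with $\tau_{\ell+1}$ read as 0, and sum over $j$:
$$\sum_{j\ge1}\tau_j(|G_j|+|C_j|)\ge\frac{\alpha\,y(O^*\setminus D)}{1+\epsilon}-k\tau_\ell.$$
We have $f(S)\ge f(Y_0)+\sum_{j\ge1}\tau_j|G_j|$ and $k\tau_\ell\le\epsilon\,\mathrm{OPT}$. Parts (2) and (3) of Lemma 4 now give
$$\begin{aligned}\mathbb E[f(S)\mid\text{level }0]&\ge f(Y_0)+\alpha(1-3\epsilon)f_{Y_0}(O^*)-\epsilon\,\mathrm{OPT}\\&\ge\alpha(1-3\epsilon)f(O\setminus D_0)-\epsilon\,\mathrm{OPT}.\end{aligned}$$
The last bound also holds trivially when $\alpha\le0$. Finally,
$$\mathbb E[\alpha f(O\setminus D_0)]\ge\mathbb Ef(O\setminus D_0)-\frac{\mathbb E|Y_0|}{k}\mathrm{OPT}\ge(1-3\epsilon)\mathrm{OPT}.$$
Hence $\mathbb Ef(S)\ge(1-7\epsilon)\mathrm{OPT}$, and we rescale $\epsilon$. ∎

## F Proof of Theorem 5 (Section 4)

**The construction.** Let $b=\lfloor n^{1/3}\rfloor$ and $k=b^2$. The matroid has $k$ parts, each of size $b$ and capacity one. The other $n-b^3$ elements are worthless loops.

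Let $R$ be the largest integer with $(4R^4)^{2R}\le b$. Then $R=(1/24+o(1))\log n/\log\log n$. Set $\beta=4R^4$ and $c=\lceil k/R^2\rceil$.

Independently, give each element $e$ a *depth* $d(e)\in[R+1]$ and each part $P$ a *stopping time* $\sigma(P)\in[R+1]$, with
$$\Pr[d(e)>i]=\beta^{-i},\qquad\Pr[\sigma(P)>i]=(1-R^{-2})^i\qquad(0\le i\le R).$$
An element $e\in P$ is *good* if $d(e)\ge\sigma(P)$. Otherwise it belongs to the bad layer $B_{d(e)}$. Let $G$ be the set of good elements, and define
$$f(S)=\min\Big\{k,\ |S\cap G|+\sum_{i=1}^R\min\{|S\cap B_i|,c\}\Big\}.$$
This function is OXS. Take $k$ slots, and join the good elements to all of them. Join each layer $B_i$ to its own group of $c$ of these slots. The groups can be disjoint, since $Rc\le k$ for large $n$.

An element of depth $R+1$ is always good. So $\mathrm{OPT}=k$, except with probability at most $k\exp(-b\beta^{-R})\le k\exp(-\sqrt b)$.

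**The analysis.** Let $\mathcal F_i$ record $\min\{d(e),i+1\}$ and $\min\{\sigma(P),i+1\}$ for all elements and parts. Let $N_i$ be the set of elements of depth greater than $i$ in parts with stopping time greater than $i$. Define $f_i$ as $f$, but with all of $N_i$ treated as good. The information $\mathcal F_i$ determines $N_i$ and the class of every element outside $N_i$. It therefore determines $f_i$.

**Lemma 8.** *For $1\le i\le R$ and any set $S$ determined by $\mathcal F_{i-1}$,*
$$\Pr[f(S)\ne f_i(S)\mid\mathcal F_{i-1}]\le\exp(-b/4).$$

*Proof.* Let $x=|S\cap N_{i-1}|$.

Suppose $x\le2kR^2$. Then $|S\cap N_i|$ is dominated by a binomial variable with mean $x/\beta\le c/2$. By a Chernoff bound, it exceeds $c$ with probability at most $\exp(-c/6)\le\exp(-b/4)$. The bad elements of $N_i$ are exactly those in the layers $B_j$ with $j>i$. If $|S\cap N_i|\le c$, none of these layers exceeds its cap, and $f(S)=f_i(S)$.

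Suppose $x>2kR^2$. Each part that has not yet stopped has stopping time $i$ independently with probability $R^{-2}$. In that case, all its elements in $N_{i-1}$ are good. The number of elements of $S$ made good in this way is a sum of independent variables in $[0,b]$, with mean above $2k$. It is below $k$ with probability at most $\exp(-k/(4b))=\exp(-b/4)$. Otherwise $f(S)=f_i(S)=k$. ∎

Fix the random coins of an algorithm with at most $R-1$ rounds and $Q=\mathrm{poly}(n)$ queries. Consider an idealized run in which round $i$ is answered using $f_i$. We stop this run if it exceeds $Q$ queries, and replace a missing or infeasible output by $\emptyset$.

By induction, the queries of round $i$ in the idealized run are determined by $\mathcal F_{i-1}$. By Lemma 8 and a union bound, the real and idealized runs coincide except with probability $Q\exp(-b/4)$.

The idealized output $S$ is determined by $\mathcal F_{R-1}$ and has at most one element per part. A good element either lies in a part with $\sigma(P)\le R$ or has depth $R+1$. The expected number of such parts is at most $k/R$. Given $\mathcal F_{R-1}$, each element has depth $R+1$ with probability at most $1/\beta$. The bad elements contribute at most $Rc$ in total. The expected value of the real output is therefore at most
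$$\frac kR+\frac k\beta+Rc+kQ\exp(-b/4)\le\frac{3k}R$$
for large $n$. Averaging over the coins preserves this bound. Since $\mathbb E\,\mathrm{OPT}=(1-o(1))k$, the algorithm cannot have expected approximation ratio above $4/R$ on every function in the family. ∎
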